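# Ladder Policies Are Within a Constant Factor of Optimal for Drift Control with Reversible Changeover Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study average cost drift control of a reflected Brownian motion with a fixed variance, a unimodal holding cost and changeover costs that satisfy the triangle inequality. A *ladder policy* marks finitely many workload levels, assigns more capacity to higher marks, and always runs the capacity of the mark visited last. We prove that if each cycle of changeovers costs the same as its reverse, then ladder policies come within an absolute constant factor of the optimal cost, even after the fluid cost is subtracted. Our constant is large, but it depends on none of the data. If reversing a cycle can multiply its cost by $\alpha$, the factor is $O(\alpha)$, and this order cannot be improved. The constant factor guarantee also holds for a plant with $n$ non-identical lines whose capacities and costs add. Such a plant has $2^n$ configurations, yet a fixed merit order and at most two thresholds per line suffice.

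*Keywords and phrases:* Drift control, changeover costs, hysteresis, worst-case guarantee.

## 1. Introduction

Consider a plant that builds to order and pays a changeover cost whenever it adjusts its capacity. Ormeci Matoglu and Vande Vate (2011) model its backlog as a reflected Brownian motion whose drift is chosen from a finite set. The aim is to minimize the average cost of capacity, delay, idling, rejections and changeovers. Ormeci Matoglu, Vande Vate and Wang (2015) prove that non-overlapping control band policies approach the optimal cost, and they compute such policies by linear programming.

Their theorem allows each rate any number of bands, linked by any pattern of transitions. The policies they compute are far simpler: each rate occupies a single band, and capacity rises and falls one step at a time with the backlog. Vande Vate (2021) calls such policies *strongly ordered*. In a closely related formulation he proves that one of them is optimal when the changeover costs are proportional and the capacity costs meet a mild condition.

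Proportional costs suit a plant with identical lines. They exclude a fixed charge for each change of plan. They also exclude lines that differ, such as a large line that is cheap to run and costly to start, beside small lines with the opposite traits. With $n$ different lines there are $2^n$ configurations, and even writing down a band policy may be impractical. In this paper we ask how much such a plant loses by insisting on a simple policy.

Two things make the question difficult. First, an optimal policy may wander among distant groups of configurations, so there is no evident center around which to build a simple one. We use the state that minimizes the relative value function. From that state, the expected cost of an optimal policy up to any stopping time is at most the optimal average cost times the expected time elapsed.

Second, the probability of a large backlog is exponentially sensitive to the drift. Rounding the rates, or losing a fixed fraction at each level of backlog, can inflate the cost without bound. We show that losses need occur only where the simple policy increases its speed, and that the hysteresis at those places produces a gain large enough to make the losses summable.

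Exact results on the form of optimal policies are available for two rates (Rath, 1977; Chernoff and Petkau, 1978; Ormeci Matoglu, Vande Vate and Yu, 2019; Xia and Yao, 2026) and for problems without changeover costs (Ata, Harrison and Shepp, 2005; Ghosh and Weerasinghe, 2007). With many rates they rest on changeover costs that add along the ordered rates, as in Lu and Serfozo (1984) for queues and Vande Vate (2021), the work closest to ours. Our results are instead in the spirit of the worst-case guarantees for inventory policies of Roundy (1985) and Levi et al. (2007). We know of no earlier guarantee of this kind for drift control with changeover costs.

We borrow three devices. Normalizing at the minimum of the value function is standard in the vanishing discount method (Schäl, 1993). Geometrically decreasing budgets are familiar from approximation algorithms (Blum et al., 1994). Our measure of asymmetry is the cycle offset ratio of Borodin, Linial and Saks (1992).

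Assuming a common variance, a unimodal holding cost and the triangle inequality, our contributions are:

1. When changeover costs are reversible, a strongly ordered policy on a subset of the rates is within an absolute constant factor of optimal, for arbitrary capacity costs (Theorem 3.1).
2. For non-identical lines with additive capacities and costs, the same holds for a policy with a fixed merit order and at most two thresholds per line (Theorem 3.2).
3. For irreversible changeover costs, the worst-case factor grows linearly with the asymmetry (Theorem 3.1 and Proposition 3.3).

The proof gives the constant $10^5$, which we have not optimized, so the value of the bound lies in its uniformity. We do not give an algorithm that finds the thresholds in time polynomial in the number of lines.

In §2 we describe the model and in §3 we state the results. In §4 we compute the average cost of a ladder policy, and in §5 we collect the facts we need about relative value functions. We construct the first rungs of the ladder in §6, and in §7 we construct the rest and complete the proof. In §8 we prove the lower bound.

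## 2. The Brownian drift control problem

Let $\Lambda$ be a finite set of *modes*. Mode $u$ has drift $\mu(u)$ and capacity cost $c(u)$ per unit time. A policy $\Phi$ is a non-anticipating, piecewise constant process $u(t)\in\Lambda$. The workload is

$$X(T)=X(0)+\int_0^T\mu(u(t))\,dt+\sigma B(T)+A(T)-R(T),\tag{2.1}$$

where $B$ is a standard Brownian motion and $A$ and $R$ are the minimal nondecreasing processes that keep $X$ in $[0,\Theta]$ (Harrison, 1985). If the mode changes from $u_{i-1}$ to $u_i$ at time $T_i$, the cost up to time $T$ is

$$\Gamma(T)=\int_0^T\big(c(u(t))+h(X(t))\big)dt+UA(T)+MR(T)+\sum_{T_i\le T}K(u_{i-1},u_i).$$

Put $\mathrm{AC}(\Phi)=\limsup_{T\to\infty}\mathbb E\,\Gamma(T)/T$, and let $\gamma^*$ be its infimum over all policies and initial states. Throughout we assume:

- **(A1)** $\Theta>0$, $U,M\ge0$, and $\sigma>0$ is the same in all modes.
- **(A2)** $h$ is continuous and unimodal, that is, first nonincreasing and then nondecreasing. Either part may be empty.
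- **(A3)** $K(u,u)=0$, $K(u,w)>0$ for $u\ne w$, and $K(u,w)\le K(u,v)+K(v,w)$.

Assumption (A2) covers linear delay costs and convex holding and backorder costs.

The *asymmetry* $\alpha\ge1$ of $K$ is the largest ratio, over all cycles of modes, of the cost of the reversed cycle to the cost of the cycle. We call $K$ *reversible* if $\alpha=1$. Reversibility permits starting a line to cost much more than stopping it.

The *fluid cost* is

$$\gamma_0=\min_x h(x)+\max_{-U\le q\le M}\ \min_{u\in\Lambda}\big(c(u)+q\mu(u)\big).$$

Let $q$ attain the maximum. By (2.1), replacing $c,U,M$ with $c+q\mu,\ U+q,\ M-q$ changes $\mathbb E\,\Gamma(T)$ by at most $|q|\Theta$. So $\mathrm{AC}(\Phi)-\gamma_0$ is the average cost of $\Phi$ under the nonnegative *reduced data*

$$c+q\mu-\min(c+q\mu),\qquad h-\min h,\qquad U+q,\qquad M-q.\tag{2.2}$$

We equip $\Lambda$ with a partial order $\preceq$ such that $u\preceq w$ implies $\mu(u)\ge\mu(w)$. Thus larger modes have more capacity. Two cases are of particular interest.

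In the *rate model*, the setting of the papers cited above, the modes have distinct drifts and are totally ordered by them.

In the *line model*, a mode is the set $u\subseteq\{1,\dots,n\}$ of running lines, ordered by inclusion. Here $\mu(u)=\mu_0-\sum_{i\in u}\lambda_i$ with $\lambda_i>0$, and $c(u)=\sum_{i\in u}c_i$. A changeover costs $K_0\ge0$, plus $K_i^+>0$ for each line $i$ started, plus $K_i^->0$ for each line $i$ stopped. These costs satisfy (A3) and are reversible.

A *ladder policy* consists of *rungs* $(x_1,u_1),\dots,(x_k,u_k)$ with

$$0\le x_1<\dots<x_k\le\Theta,\qquad u_1\preceq\dots\preceq u_k.$$

Whenever $X$ hits $x_j$, the policy sets the mode to $u_j$. Each mode in use then occupies one band, and changeovers occur only between neighbors among the modes in use. In the line model, the lines start in a fixed order and stop in the reverse order. Each line is always on, always off, or started at one threshold and stopped at a lower one. Let $\gamma_L$ be the infimum of $\mathrm{AC}(\Phi)$ over ladder policies.

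## 3. Main results

Let $C_0=10^5$.

**Theorem 3.1.** *In the rate model, under (A1)–(A3),*

$$\gamma_L-\gamma_0\le C_0\,\frac{1+\alpha}{2}\,(\gamma^*-\gamma_0).$$

**Theorem 3.2.** *In the line model, under (A1) and (A2),*

$$\gamma_L-\gamma_0\le C_0\,(\gamma^*-\gamma_0).$$

The bounds concern only the cost in excess of the fluid cost, and $C_0$ does not depend on the data. So with reversible costs, ladder policies attain the optimal order of this excess in every asymptotic regime that respects the assumptions. Examples are high volume, many lines, low variance and a large buffer.

The factor $(1+\alpha)/2$ is necessary.

**Proposition 3.3.** *For each integer $N\ge1$ and each $\rho<N$ there is a rate model satisfying (A1)–(A3), with $(1+\alpha)/2=N$ and $\gamma_0=0$, that has the following property. Every policy that uses a fixed subset of the rates and changes only between neighbors in that subset has average cost greater than $\rho\gamma^*$.*

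Both theorems follow from a single statement.

**Theorem 3.4.** *Assume (A1)–(A3). Suppose that $c,h\ge0$, that $K$ is symmetric, and that $(\Lambda,\preceq)$ is a lattice in which, for all $u,v,w$ and for $\circ\in\{\vee,\wedge\}$,*

$$c(u\circ w)\le c(u)+c(w),\qquad K(v,u\circ w)\le K(v,u)+K(v,w).\tag{3.1}$$

*Then $\gamma_L\le C_0\gamma^*$.*

*Proof of Theorems 3.1 and 3.2.* Pass to the reduced data (2.2), and replace $K$ with the metric $\bar K(u,w)=(K(u,w)+K(w,u))/2$. Close any finite sequence of changeovers into a cycle. This shows that its $\bar K$-cost is at most $(1+\alpha)/2$ times the sum of its $K$-cost and $\max K$. So the optimal reduced cost grows by a factor of at most $(1+\alpha)/2$. A ladder policy makes each changeover as often as its reverse in the long run, so its average cost is unchanged.

It remains to check (3.1). In the rate model it is immediate, since $u\circ w\in\{u,w\}$. In the line model the reduced capacity cost is nonnegative and satisfies $c(u\cup w)+c(u\cap w)=c(u)+c(w)$, which gives the first inequality. Any line on which $u\circ w$ differs from $v$ is one on which $u$ or $w$ differs from $v$, which gives the second. □

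In §§4–7 we assume the hypotheses of Theorem 3.4. We rescale time so that $\sigma^2=2$, which multiplies all average costs by the same number. The generator in mode $u$ is then $f''+\mu(u)f'$.

## 4. The average cost of a ladder policy

Put $e(\eta,t)=\int_0^te^{\eta r}dr$. Consider a ladder with $k\ge2$ rungs, and write $\mu_j=\mu(u_j)$ and $\delta_j=x_{j+1}-x_j$. The equations

$$y_j=\phi_j\,e(-\mu_j,\delta_j),\qquad y_{j+1}=\phi_j\,e(\mu_{j+1},\delta_j),\qquad 1\le j<k,\tag{4.1}$$

determine positive numbers $y_j$ and $\phi_j$ up to a common factor. Define

$$p_j(x)=\begin{cases}\phi_{j-1}\,e(\mu_j,x-x_{j-1}),&x_{j-1}\le x\le x_j,\\ \phi_j\,e(-\mu_j,x_{j+1}-x),&x_j\le x\le x_{j+1}.\end{cases}$$

Between an extreme rung $x_j$ and the adjacent boundary put $p_j(x)=y_je^{\mu_j(x-x_j)}$, and elsewhere put $p_j=0$. Let $p=\sum_jp_j$. We call $\phi_j$ the *flux* across $[x_j,x_{j+1}]$. The *mass* of the ladder is $\int p$, and its *charge* is

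$$\sum_j\int(c(u_j)+h)\,p_j+\sum_j\phi_j\big(K(u_j,u_{j+1})+K(u_{j+1},u_j)\big)+Up(0)+Mp(\Theta).$$

**Lemma 4.1.** *The average cost of a ladder policy is its charge divided by its mass.*

*Proof.* The successive distinct rungs visited, with their times, form a Markov renewal process. The expected occupation density of a sojourn that starts at $x_j$ is the Green's function for drift $\mu_j$, with absorption at the neighboring rungs and reflection at the boundaries.

The function $p_j$ is continuous and vanishes at the neighboring rungs. The quantity $\mu_jp_j-p_j'$ equals $-\phi_{j-1}$ to the left of $x_j$ and $\phi_j$ to the right, where we take $\phi_0=\phi_k=0$. So $p_j$ is $\phi_{j-1}+\phi_j$ times this Green's function, and the sojourn ends at $x_{j+1}$ with probability $\phi_j/(\phi_{j-1}+\phi_j)$. Since $\sigma^2=2$, the expected reflection at a boundary is the value of the Green's function there.

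The weights $\phi_{j-1}+\phi_j$ satisfy detailed balance for the embedded chain. The claim now follows from the renewal reward theorem. □

**Observation 1.** Cut the ladder at a rung $(x_j,u_j)$. The charge and mass to the right of $x_j$ are proportional to $y_j$ and do not otherwise depend on the rungs to the left. The same holds with the sides exchanged. So two half-ladders that share a rung can be designed separately and then joined.

Between two rungs, the density is the sum of two *ramps*. A ramp with flux $\phi$, length $\delta$ and parameter $\eta$ is the increasing function $\phi\,e(\eta,t)$ on $0\le t\le\delta$.

**Lemma 4.2.** *The height $P$ and mass $T$ of a ramp satisfy*

$$P=\phi\delta+\eta T,\qquad P\le(2/\delta+\eta^+)\,T,\qquad \phi\delta\le(2/\delta+\eta^-)\,T.$$

*Proof.* Integrating $\partial_te=1+\eta e$ gives the identity. If $\eta\ge0$, then $e(\eta,t)\ge t$, so $\phi\delta\le2T/\delta$. If $\eta\le0$, the ramp is concave, so $P\le2T/\delta$. In each case the identity gives the other inequality. □

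## 5. Relative value functions

Fix $\gamma>\gamma^*$. We shall construct a ladder policy with average cost at most $C_0\gamma$. We begin with a standard vanishing discount argument.

**Lemma 5.1.** *There are a constant $\gamma'<\gamma$ and Lipschitz functions $f_u$ on $[0,\Theta]$, with $\min_{u,x}f_u(x)=0$, such that $f_u\le K(u,w)+f_w$ for all $u,w$. On the relatively open set*

$$\mathcal C_u=\{x: f_u(x)<K(u,w)+f_w(x)\text{ for all }w\ne u\},$$

*the function $f_u$ is $C^2$ and*

$$f_u''+\mu(u)f_u'+c(u)+h=\gamma'.\tag{5.1}$$

*Moreover, $f_u'(0)=-U$ if $0\in\mathcal C_u$, and $f_u'(\Theta)=M$ if $\Theta\in\mathcal C_u$.*

*Proof.* Let $V_u^\beta(x)$ be the optimal cost discounted at rate $\beta>0$. Then $V_u^\beta\le K(u,w)+V_w^\beta$. If we hold the mode fixed until $X$ moves from $x$ to $x'$, the expected time and the expected reflection are $O(|x-x'|)$. So the functions $V_u^\beta$ are Lipschitz, uniformly in $\beta$.

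By dynamic programming (see, e.g., Pham, 2009, Chapter 5), $V_u^\beta$ is the value of the optimal stopping problem with stopping cost $\min_{w\ne u}(K(u,w)+V_w^\beta)$. Where it lies strictly below that cost, it solves (5.1) with right-hand side $\beta V_u^\beta$ and the stated boundary conditions.

The Abelian inequality gives $\limsup_{\beta\downarrow0}\beta\min V^\beta\le\gamma^*$. Along a subsequence, $V^\beta-\min V^\beta$ converges uniformly to some $f$, and $\beta V^\beta$ converges uniformly to a constant $\gamma'\le\gamma^*$. On compact subsets of $\mathcal C_u$ the differential equation holds for all small $\beta$ in the subsequence, so it passes to the limit. □

**Observation 2.** For each $(x,u)$ there is a mode $m=m(x,u)$ with $x\in\mathcal C_m$ and $f_u(x)=K(u,m)+f_m(x)$. To see this, choose among the modes that satisfy the equation one with the least $f_m(x)$. If $x\notin\mathcal C_m$, the triangle inequality would produce another with a smaller value.

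Let $\Phi^f$ be the policy that keeps mode $u$ while $X\in\mathcal C_u$ and otherwise changes to $m(X,u)$.

**Lemma 5.2.** *If $\Phi^f$ starts at $(x,u)$ and $\tau$ is a stopping time with finite mean, then*

$$\mathbb E\,\Gamma(\tau)\le f_u(x)+\gamma\,\mathbb E\tau.$$

*Proof.* Each changeover lowers $f_{u(t)}(X(t))$ by exactly its cost. So Itô's formula, (5.1) and $f\ge0$ give the inequality for $\tau\wedge t\wedge T_i$. With $\tau=t$, this bounds the expected number of changeovers by time $t$, so $T_i\to\infty$. Now apply monotone convergence. □

Choose $(a,v)$ with $f_v(a)=0$. This will be the central rung of our ladder. Write $F=f_v$ and $m(x)=m(x,v)$.

**Lemma 5.3.**

(a) *$K(v,m(x))\le F(x)$ for all $x$.*

(b) *$F$ is semiconcave, and for almost all $x$, with $m=m(x)$,*

$$F''(x)+\mu(m)F'(x)+c(m)+h(x)\le\gamma.$$

(c) *$h(x)\le\gamma$ at every local minimizer $x$ of $F$, endpoints included.*

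(d) *$F'(a)=0$ and $c(v)+h(a)\le\gamma$.*

(e) *$F'(\Theta-)\ge M$.*

*Proof.* Part (a) holds because $f\ge0$.

With $m=m(x)$, the function $K(v,m)+f_m$ lies above $F$, touches it at $x$, and is $C^2$ near $x$. By (5.1), its second derivative is bounded above uniformly in $x$. Hence $F$ is semiconcave. Wherever $F$ is twice differentiable we have $F'=f_m'$ and $F''\le f_m''$, which proves (b). Touching at $x=\Theta$ proves (e).

A local minimizer $x$ of $F$ is also a local minimizer of $f_{m(x)}$. So $f'_{m(x)}(x)=0$ and $f''_{m(x)}(x)\ge0$. At an endpoint this uses the boundary conditions and $U,M\ge0$. Then (5.1) gives $c(m(x))+h(x)\le\gamma$. This proves (c), and it proves (d) because $m(a)=v$ by (a). □

The hypotheses of Theorem 3.4 are unchanged if we reflect the interval, negate the drifts, reverse the order and exchange $U$ with $M$. By Observation 1, it therefore suffices to build a half-ladder to the right of $(a,v)$ such that

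$$\text{charge}\le C_0\gamma\times\text{mass}.\tag{5.2}$$

If $a=\Theta$, then $M=0$ by (d) and (e), and both sides of (5.2) vanish. Otherwise we translate so that $a=0$, and we work on $[0,L]$, where $L>0$ is the upper boundary.

## 6. The first rungs

Call $s(u)=-\mu(u)$ the *speed* of mode $u$. Put $\bar h=(h-3\gamma)^+$. Since $h$ is unimodal and $h(0)\le\gamma$, the function $\bar h$ is nondecreasing on $[0,L]$.

The next lemma finds an interval $[0,\ell]$ and a mode $u$ that is cheap and slow on the scale of that interval. Unless the interval reaches the boundary, it also finds a mode $w$ that can bring the workload back at a comparable cost.

**Lemma 6.1.** *There are $\ell\in(0,L]$, $G\ge0$ and a mode $u\succeq v$ such that:*

(a) *$G\le3\gamma\ell$, $\ F(\ell)\le\ell G$ and $\int_0^\ell\bar h\le G$.*

(b) *$K(v,u)\le\ell G$, $\ c(u)\le6\gamma$, $\ |\mu(u)|G\le4\gamma$ and $s(v)G\le4\gamma$.*

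(c) *If $\ell=L$, then $M\le G$. If $\ell<L$, then some mode $w$ satisfies $K(v,w)\le\ell G$ and $c(w)+2\gamma\le2s(w)G$.*

*Proof.* Let $g$ be the right derivative of $F$. By semiconcavity, the distributional derivative of $g$ has a nonpositive singular part, and its density $g'$ is bounded above. Hence $G(x)=\sup_{0\le\xi<x}g(\xi)$ is nonnegative, nondecreasing and continuous. Also $G(0+)=0$, $g(x)\le G(x)$ and $F(x)\le xG(x)$.

Let $\ell$ be the least $x\in(0,L]$ for which some mode $w$ satisfies

$$K(v,w)\le xG(x),\qquad c(w)+2\gamma\le2s(w)G(x).\tag{6.1}$$

If there is no such $x$, let $\ell=L$. The set of such $x$ is closed and bounded away from $0$, so $\ell$ is well defined. Put $G=G(\ell)$. Part (c) follows from this definition and Lemma 5.3(e).

Now consider $x<\ell$ with $g(x)\ge0$, and put $u_x=m(x)\vee v$. By (3.1) and Lemma 5.3, for almost all such $x$,

$$K(v,u_x)\le xG(x),\qquad g'+\mu(u_x)g+c(u_x)+h\le2\gamma.\tag{6.2}$$

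Since $u_x$ does not satisfy (6.1) and $0\le g\le G(x)$,

$$-\mu(u_x)g\le\gamma+c(u_x)/2.\tag{6.3}$$

Adding these inequalities gives

$$g'\le3\gamma-h-c(u_x)/2\quad\text{a.e. on }\{x<\ell:g(x)\ge0\}.\tag{6.4}$$

As $g(0)=0$ and $g$ has no upward jumps, it follows that $G\le3\gamma\ell$.

By Lemma 5.3(c), $F$ has no local minimizer where $h>3\gamma$. If this set is nonempty, it is an interval $(\xi,L]$. For $x$ in that interval, the minimum of $F$ over $[x,L]$ must be attained at $x$. So $g\ge0$ there. If $\xi<\ell$, integrating (6.4) gives $\int_0^\ell\bar h\le g(\xi)-g(\ell-)\le G$. Otherwise the integral is zero. This proves (a).

The mode $v$ fails (6.1) for every $x<\ell$, and $c(v)\le\gamma$. So $s(v)G\le3\gamma/2$. If $G=0$, we take $u=v$.

If $G>0$, let $0<\varepsilon<G$. Since $g$ climbs above $G-\varepsilon$ before $\ell$, the set of $x<\ell$ with $g(x)>G-\varepsilon$ and $g'(x)>0$ has positive measure. At almost all such points, (6.4) gives $c(u_x)\le6\gamma$. Then (6.2) and (6.3) give $|\mu(u_x)|g\le4\gamma$. There are finitely many modes, so one mode $u$ arises in this way for a sequence $\varepsilon\downarrow0$. It satisfies (b). □

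If $\ell=L$, put $\delta=\ell$ and use the rungs

$$(0,v),\qquad(\delta,u).$$

If $\ell<L$, put $\delta=\ell/3$ and begin with the rungs

$$(0,v),\qquad(\delta,u),\qquad(2\delta,w_1),$$

where $w_1\succeq u$ will be chosen in §7.

The *core* consists of the ramps that belong to the first two rungs, the changeovers between those rungs and, when $\ell=L$, the rejections. Let $T_0$ be its mass.

**Lemma 6.2.** *The charge of the core is at most $185\gamma T_0$. If $\ell<L$ and $\phi$ is the flux across $[\delta,2\delta]$, then $\phi\,\ell G\le66\gamma T_0$.*

*Proof.* We have $2G/\delta\le18\gamma$. The ramp of $v$ has parameter $s(v)$, and the ramps of $u$ have parameters $\pm\mu(u)$. By Lemmas 4.2 and 6.1(b), every core ramp satisfies $GP\le22\gamma T$. Each ramp of $u$ also satisfies

$$\phi\,\ell G\le3\phi\delta G\le66\gamma T.\tag{6.5}$$

This proves the second claim.

For the first claim, use $h\le3\gamma+\bar h$ and count the charges:

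- The terms $c+3\gamma$ contribute at most $9\gamma T_0$.
- The term $\bar h$ contributes at most $GP$ on each ramp, and so at most $22\gamma T_0$ in all.
- The changeovers between $v$ and $u$ contribute at most $132\gamma T_0$, by (6.5).
- When $\ell=L$, rejections contribute $MP\le GP\le22\gamma T_0$. □

This proves (5.2) when $\ell=L$.

## 7. The remaining rungs

Assume now that $\ell<L$. Let $w$ be as in Lemma 6.1(c), and put $b=\ell G$. Then

$$s(w)\ge\gamma/G,\qquad s(w)\delta\ge1/9.\tag{7.1}$$

### 7.1. A comparison process

Run $\Phi^f$ from the state $(\ell,v)$, and call its workload $Y(t)$ and its mode $m_t$. Using the same Brownian motion, let $X$ start at $\ell$, be reflected at $L$, and have drift $-S(t)$, where

$$S(t)=\max\{s(m_t),s(w)\}.$$

Let $\tau$ be the time at which $X$ hits $2\delta=\ell-\delta$.

The drift of $X$ never exceeds that of $Y$. By monotonicity of the reflection map, $X\le Y$ and $R^X\le R^Y$ up to time $\tau$. Optional stopping gives $\mathbb E\tau\le\delta/s(w)$. So by Lemma 5.2, the cost $\Gamma$ incurred by $\Phi^f$ satisfies

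$$\mathbb E\,\Gamma(\tau)\le F(\ell)+\gamma\delta/s(w)\le4b/3.\tag{7.2}$$

We record how much $\Phi^f$ relies on distant modes and on expensive modes. Define

$$Z(t)=\max_{r\le t}K(v,m_r),\qquad Z=Z(\tau),$$

$$W(\kappa)=\mathbb E\int_0^\tau s(m_t)\,\mathbf 1\{s(m_t)>0,\ c(m_t)>\kappa\,s(m_t)\}\,dt.$$

By the triangle inequality, $Z$ is at most the changeover cost paid by time $\tau$. Also, $\int_0^\infty W(\kappa)\,d\kappa$ is at most the expected capacity cost. Put

$$Q=\mathbb E\Big[\int_0^\tau\bar h(X)\,dt+MR^X(\tau)\Big].$$

Since $\bar h$ is nondecreasing, $Q$ is at most the expected holding and rejection cost of $\Phi^f$. Therefore

$$\mathbb EZ+\int_0^\infty W(\kappa)\,d\kappa+Q\le4b/3.\tag{7.3}$$

### 7.2. Choosing the rungs

At each rung we adopt the fastest mode that fits within two budgets, both of which grow as the flux falls. We re-index the rungs, starting from

$$x_0=\delta,\quad x_1=2\delta,\quad\delta_0=\delta,\quad\phi_0=1,\quad w_0=u\vee w.$$

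The mode $w_0$ serves only to start the recursion; the rung at $x_0$ keeps the mode $u$.

Write $d_j=\phi_j\delta_j$. For $j\ge1$ define

$$z_j=\min\{z\ge0:\mathbb P(Z>z)\le\phi_{j-1}/64\},\qquad\kappa_j=\min\{\kappa\ge0:W(\kappa)\le d_{j-1}/64\},$$

$$\Lambda_j=\{m\in\Lambda: s(m)>0,\ K(v,m)\le z_j,\ c(m)\le\kappa_js(m)\}.$$

Let $w_j$ be the join of $w_{j-1}$ with a fastest mode of $\Lambda_j$. If $\Lambda_j$ is empty, let $w_j=w_{j-1}$. Then put

$$s_j=s(w_j),\qquad\delta_j=\frac{\ln3}{s_j},\qquad x_{j+1}=x_j+\delta_j,\qquad\phi_j=\frac{\phi_{j-1}}2\big(1-e^{-s_j\delta_{j-1}}\big).\tag{7.4}$$

The speeds satisfy $s(w)\le s_1\le s_2\le\cdots$, and no mode of $\Lambda_j$ is faster than $s_j$. They are also bounded, so $x_j\to\infty$.

We add to the ladder the rungs $(x_j,w_j)$, $j\ge1$, for which $x_j\le L$. Since $e(s_j,\delta_j)=2/s_j$, the numbers $\phi_j$ satisfy (4.1), so they are the fluxes of this ladder. From (7.4),

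$$\phi_j\le\phi_{j-1}/2,\qquad d_j\le\tfrac12(\ln3)\,d_{j-1}\le0.55\,d_{j-1}.\tag{7.5}$$

In particular, $z_j$ and $\kappa_j$ are nondecreasing. The functions $\mathbb P(Z>\cdot)$ and $W$ take only finitely many values, so

$$\mathbb P(Z>z_j)=W(\kappa_j)=0\quad\text{for all large }j.\tag{7.6}$$

**Lemma 7.1.** *The changeovers to the right of $x_0$, together with the capacity costs of the rungs $(x_j,w_j)$, $j\ge1$, contribute at most*

$$21b+1024\,\mathbb EZ+320\int_0^\infty W(\kappa)\,d\kappa$$

*to the charge.*

*Proof.* If $z_j>z$, then $\phi_{j-1}<64\,\mathbb P(Z>z)$. By (7.5), the sum of $\phi_{j-1}$ over all such $j$ is at most $128\,\mathbb P(Z>z)$. Integrating over $z$, and arguing in the same way for $\kappa_j$, we obtain

$$\sum_j\phi_{j-1}z_j\le128\,\mathbb EZ,\qquad\sum_jd_{j-1}\kappa_j\le\frac{64}{0.45}\int_0^\infty W.$$

By (3.1) and Lemma 6.1, $K(v,u)\le b$ and $K(v,w_j)\le2b+\sum_{i\le j}z_i$. We bound each changeover cost by passing through $v$. The changeovers then contribute at most

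$$4\sum_{j\ge1}\phi_{j-1}\Big(2b+\sum_{i\le j}z_i\Big)\le16b+8\sum_i\phi_{i-1}z_i\le16b+1024\,\mathbb EZ.$$

Next, $c(w_0)/s(w_0)\le(6\gamma+c(w))/s(w)\le6G$. A join is at least as fast as each of its arguments, so (3.1) gives

$$c(w_j)/s_j\le6G+\sum_{i\le j}\kappa_i.$$

Let $y_j$ be the density at $x_j$. By Lemma 4.2, rung $j$ has mass $(d_{j-1}-y_j)/s_j$ to the left of $x_j$. To the right its density is at most $y_je^{-s_j(x-x_j)}$, so its mass there is at most $y_j/s_j$. Its total mass is thus at most $d_{j-1}/s_j$. The capacity costs therefore contribute at most

$$\sum_{j\ge1}d_{j-1}\Big(6G+\sum_{i\le j}\kappa_i\Big)\le\frac{6G\delta}{0.45}+\frac{64}{0.45^2}\int_0^\infty W\le5b+320\int_0^\infty W.\qquad\square$$

### 7.3. Holding and rejection costs

Let $\bar s(x)=s_j$ for $x_j\le x<x_{j+1}$, $j\ge1$, and define

$$\hat p(x)=\delta\exp\Big(-\int_{x_1}^x\bar s\Big).$$

Thus $\hat p(x_{j+1})=3^{-j}\delta$.

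The ramp of $w_1$ on $[x_0,x_1]$ has height at most $\delta$. Between later rungs, the flux terms in the derivatives of the two ramps cancel, so $p'\le-\bar s\,p$. This inequality also holds beyond the last rung. Hence

$$p\le\hat p\le\delta\quad\text{on }[x_1,L].\tag{7.7}$$

The ladder does better than $\hat p$ whenever its speed rises. The next lemma quantifies this gain. Put $\theta_j=1-s_j/s_{j+1}\in[0,1)$.

**Lemma 7.2.**

$$\sum_{j\ge1}\theta_j\,\frac{d_{j-1}+\phi_{j-1}/s_j}{\hat p(x_{j+1})}\le62.$$

*Proof.* Put $\pi_j=3^jd_j/\delta$. Then $\pi_0=1$, and $\pi_1\le1.65$ by (7.5). For $j\ge1$, (7.4) gives

$$\frac{\pi_{j+1}}{\pi_j}=\frac{3t}2\big(1-3^{-1/t}\big),\qquad t=1-\theta_j.$$

The right-hand side is concave in $t>0$, being the perspective of a concave function. At $t=1$ it has value $1$ and slope $1-\frac12\ln3>0.45$. So $\pi_{j+1}\le(1-0.45\,\theta_j)\pi_j$. Summing gives $\sum_{j\ge1}\theta_j\pi_j\le\pi_1/0.45$. Consequently

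$$\sum_{j\ge2}\theta_j\pi_{j-1}\le\sum_{j\ge2}\theta_j\pi_j+\sum_{j\ge2}(\pi_{j-1}-\pi_j)\le\frac{\pi_1}{0.45}+\pi_1<5.32.$$

The $j$th term of the sum in the lemma equals

$$3\,\theta_j\pi_{j-1}\Big(1+\frac1{s_j\delta_{j-1}}\Big).$$

By (7.1), $s_1\delta_0\ge1/9$. For $j\ge2$, $s_j\delta_{j-1}\ge\ln3>1$. So the sum is at most $30+6\times5.32<62$. □

Let $\nu$ be the measure with density $\bar h$ on $[\ell,L]$ and an atom of size $M$ at $L$. Put $H=\int\hat p\,d\nu$. By (7.7), $H$ bounds the ladder's charge for rejections and for $\bar h$ beyond $\ell$.

**Lemma 7.3.** $H\le32\,Q$.

*Proof.* We apply Itô's formula to test functions that depend on the most distant mode $\Phi^f$ has used so far. For $j\ge1$ and $x_1\le x\le L$, put $a_j=\max\{s_j,\bar s\}$ and

$$g_j(x)=\int_{[x,L]}\exp\Big(-\int_x^\xi a_j\Big)\nu(d\xi),\qquad\psi_j(x)=\int_{x_1}^xg_j.$$

Each $g_j$ is Lipschitz, with

$$g_j'=a_jg_j-\bar h\,\mathbf 1_{[\ell,L]}\ \text{ a.e.},\qquad g_j(L)=M.$$

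Moreover $0\le g_{j+1}\le g_j\le g_1\le H/\hat p$, and $g_1=H/\hat p$ on $[x_1,\ell]$. This last interval has length $\delta$ and $\hat p\le\delta$, so

$$\psi_1(\ell)\ge H.\tag{7.8}$$

We claim that

$$\Delta_j:=\int_{x_1}^L(g_j-g_{j+1})\le\frac{H\,\theta_j}{s_j\,\hat p(x_{j+1})}.\tag{7.9}$$

Fix $\xi$, and integrate the difference of the two exponential kernels over $x\le\xi$. The functions $a_j$ and $a_{j+1}$ equal $s_j$ and $s_{j+1}$ to the left of $x_{j+1}$, and both equal $\bar s$ to the right. So the integral is at most

$$\Big(\frac1{s_j}-\frac1{s_{j+1}}\Big)\min\Big\{1,\frac{\hat p(\xi)}{\hat p(x_{j+1})}\Big\}.$$

Integrating with respect to $\nu$ proves (7.9).

Let $J(t)$ be the least $j\ge1$ with $Z(t)\le z_j$, and put $J(0-)=1$. This process is nondecreasing, and by (7.6) it is bounded up to time $\tau$. When it passes from $j$ to $j'$, the value $\psi_J(X)$ drops by at most $\Delta_j+\dots+\Delta_{j'-1}$. Also $\psi_j(X(\tau))=0$ for all $j$. Applying Itô's formula between the jumps of $J$ gives

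$$\psi_1(\ell)\le Q+E_1+E_2,\tag{7.10}$$

where

$$E_1=\sum_{j\ge1}\mathbb P(Z>z_j)\,\Delta_j,\qquad E_2=H\,\mathbb E\int_0^\tau\frac{\big(S(t)-a_{J(t)}(X(t))\big)^+}{\hat p(X(t))}\,dt.$$

By (7.9) and the choice of $z_j$,

$$E_1\le\frac H{64}\sum_{j\ge1}\theta_j\,\frac{\phi_{j-1}/s_j}{\hat p(x_{j+1})}.$$

To bound $E_2$, consider a time $t$ at which its integrand is positive, and let $X(t)\in[x_i,x_{i+1})$. Then $S(t)>\max\{s_{J(t)},s_i\}\ge s(w)$, so $S(t)=s(m_t)$.

By (7.6), outside a null set of pairs $(t,\omega)$, there is a least index $r$ with $m_t\in\Lambda_r$. Then $s_r\ge s(m_t)$, and so $r>\max\{J(t),i\}$. Thus $K(v,m_t)\le z_{J(t)}\le z_{r-1}$. Since $m_t\notin\Lambda_{r-1}$, it must be the capacity cost that excludes it. Hence $c(m_t)>\kappa_js(m_t)$ for all $j<r$.

Using $1-s_i/s_r\le\theta_i+\dots+\theta_{r-1}$, we can bound the integrand by

$$\frac{s(m_t)(1-s_i/s_r)}{\hat p(x_{i+1})}\le\sum_{j\ge1}\frac{\theta_j}{\hat p(x_{j+1})}\,s(m_t)\,\mathbf 1\{s(m_t)>0,\ c(m_t)>\kappa_js(m_t)\}.$$

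Therefore

$$E_2\le H\sum_{j\ge1}\frac{\theta_jW(\kappa_j)}{\hat p(x_{j+1})}\le\frac H{64}\sum_{j\ge1}\theta_j\,\frac{d_{j-1}}{\hat p(x_{j+1})}.$$

Lemma 7.2 now gives $E_1+E_2\le62H/64$. Combining this with (7.8) and (7.10) yields $H/32\le Q$. □

*Proof of Theorem 3.4.* It remains to prove (5.2) when $\ell<L$. Let $T_1$ be the mass of the rungs $(x_j,w_j)$, $j\ge1$. Their combined density is at most $\delta$. So by Lemma 6.1(a), their charge for $\bar h$ on $[0,\ell]$ is at most $\delta G=b/3$.

By Lemmas 7.1 and 7.3 and by (7.3), the charge outside the core is at most

$$3\gamma T_1+\frac b3+21b+1024\Big(\mathbb EZ+\int_0^\infty W+Q\Big)\le3\gamma T_1+1387\,b.$$

Since $\phi_0=1$, Lemma 6.2 gives $b\le66\gamma T_0$. The charge of the half-ladder is thus at most

$$(185+66\times1387)\,\gamma T_0+3\gamma T_1\le10^5\,\gamma\,(T_0+T_1).$$

This proves (5.2).

The modes of the right half-ladder increase from $v$. Those of its mirror image, which is built with meets, decrease from $v$. Joining the two halves gives a ladder policy, and by Lemma 4.1 its average cost is at most $C_0\gamma$. Now let $\gamma\downarrow\gamma^*$. □

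## 8. The effect of asymmetry

We return to a general $\sigma$. When changeovers are cheap in only one direction around a long cycle, a good policy follows the cycle. A policy that moves between neighboring rates must instead retrace its steps.

*Proof of Proposition 3.3.* Take $\Theta=1$, $h=0$, $c=0$ and $U=M=N$. Fix $\varepsilon\in(0,1/2)$ with $\rho(1+\varepsilon)/(1-2\varepsilon)<N$. The modes are $i=0,\dots,2N-1$, with drifts

$$\mu(i)=(-1)^i(1+\varepsilon_i),$$

where the $\varepsilon_i\in[0,\varepsilon]$ are distinct. Let $K(i,j)$ be the residue of $j-i$ modulo $2N$. Then (A1)–(A3) hold and $\gamma_0=0$.

Reversing a changeover multiplies its cost by at most $2N-1$, with equality along the cycle $0,1,\dots,2N-1,0$. So $\alpha=2N-1$.

Consider first a policy that changes only between neighbors in a fixed subset of the rates. It makes each changeover as often as its reverse, up to one. So its average cost is unchanged if every changeover costs $(K(i,j)+K(j,i))/2=N$.

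The functions $f_i(x)=(-1)^iN(x-\frac12)$ satisfy

$$\frac{\sigma^2}2f_i''+\mu(i)f_i'\ge N,\qquad|f_i-f_j|\le N,\qquad f_i'(0)\ge-U,\qquad f_i'(1)\le M.$$

By Itô's formula, as in Proposition 2.1 of Ormeci Matoglu, Vande Vate and Wang (2015), the policy has average cost at least $N$. This holds for every $\sigma$.

Now consider the policy that changes from $i$ to $i+1$ modulo $2N$ when $X$ hits $1-\varepsilon$ if $i$ is even, and when $X$ hits $\varepsilon$ if $i$ is odd. Each changeover costs $1$. As $\sigma\to0$, the expected reflection during a sojourn in mode $i$ tends to zero, and the expected length of the sojourn tends to $(1-2\varepsilon)/|\mu(i)|$. Hence

$$\limsup_{\sigma\to0}\gamma^*\le\frac{1+\varepsilon}{1-2\varepsilon}.$$

So $\rho\gamma^*<N$ for small $\sigma$. □

Three questions remain open here. The first is the best constant in Theorems 3.1 and 3.2. The second is what guarantee holds when the variance depends on the mode. The third is whether, for irreversible costs, some policy with one band per rate and unrestricted transitions is always within an absolute constant factor of optimal.
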